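\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algo}{Algorithm}
\newtheorem{remark}{Remark}

\newcommand{\mcX}{\mathcal{X}}
\newcommand{\mcY}{\mathcal{Y}}
\newcommand{\mcH}{\mathcal{H}}
\newcommand{\mcD}{\mathcal{D}}
\newcommand{\mcA}{\mathcal{A}}
\newcommand{\mcG}{\mathcal{G}}
\newcommand{\mcQ}{\mathcal{Q}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\title{A Short Proof of the Characterization of List Learnability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A list learner answers each query with $k$ labels, and succeeds if one of them is right. Charikar and Pabbaraju proved that a hypothesis class can be PAC learned in this sense exactly when its $k$-DS dimension is finite.

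We give a short proof of their theorem, including its realizable and agnostic error bounds, for arbitrary label spaces. The main step is to orient the one-inclusion graph. We pose this as a matching problem, for which Hall's condition says that a certain linear system has at least as many equations as unknowns. A two-paragraph induction shows that the system has only the zero solution. This replaces the spanning lemma, the density bound and the separate treatment of infinite classes in the recent algebraic proof.
\end{abstract}

\section{Introduction}
\label{sec:intro}

In the \textit{Probably Approximately Correct (PAC)} model of \cite{Val84}, a basic goal is to read off from the combinatorics of a hypothesis class whether it can be learned. For two labels, the \textit{VC dimension} does this \cite{VC74,BEHW89}, and for finitely many labels, the \textit{Natarajan dimension} does \cite{Nat89}. For arbitrary label spaces, the right parameter is the \textit{DS dimension}: its finiteness was shown to be necessary in \cite{DS14}, and sufficient in \cite{BCD22}.

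A class of infinite DS dimension may become learnable once the learner is allowed to name $k$ labels for each point. Charikar and Pabbaraju \cite{CP23} determined when this happens. They defined the \textit{$k$-DS dimension}, and showed that it is finite precisely for the $k$-list learnable classes. Their proof of sufficiency is long. It uses two auxiliary dimensions, a Sauer lemma for lists, shifting, and two compression schemes run one after the other.

Linear algebra has since given a better route. Hanneke, Meng, Moran and Shaeiri \cite{HMMS26} showed that the real functions on a finite class of $k$-DS dimension $d$ are spanned by the monomials in which at most $d$ variables have degree $k$ or more. Pabbaraju \cite{Pab26} used this to bound the density of the one-inclusion graph by $d$, which settled a conjecture of \cite{DS14} and gave the optimal sample complexity. This paper shortens that route. We write down a linear system that mirrors the prediction problem itself, and analyze it directly from the definition of the dimension.

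\section{Overview of results}
\label{sec:overview}

We prove both directions of the characterization in \cite{CP23}, for every list size $k\ge 1$.

\begin{theorem}[Necessity]
\label{thm:necessity}
Every $k$-list PAC learnable class has finite $k$-DS dimension.
\end{theorem}

\begin{theorem}[Sufficiency]
\label{thm:sufficiency}
Suppose that $\mcH\subseteq\mcY^\mcX$ has $k$-DS dimension $d<\infty$. There is a deterministic $k$-list learner $\mcA$ such that for every distribution $\mcD$ on $\mcX\times\mcY$, every $m\in\N$ and every $\delta\in(0,1)$, the following hold with probability at least $1-\delta$ over $S\sim\mcD^m$.
\begin{enumerate}
\item If $\mcD$ is realizable by $\mcH$, then
\[
L_\mcD(\mcA(S))\le O\left(\frac{k^2d\log^2(2m)+\log(1/\delta)}{m}\right).
\]
\item Whether or not $\mcD$ is realizable,
\[
L_\mcD(\mcA(S))\le \inf_{h\in\mcH}L_\mcD(h)+O\left(\sqrt{\frac{k^2d\log^2(2m)+\log(1/\delta)}{m}}\right).
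\]
\end{enumerate}
Here $L_\mcD$ is the probability of missing the true label, and the implied constants are absolute.
\end{theorem}

The bounds in \cite[Theorem 2]{CP23} have $k^6d^{1.5}$ in place of $k^2d$ and suppress polylogarithmic factors, so they follow from Theorem~\ref{thm:sufficiency}. Sharper bounds than ours are known \cite{Pab26}; our contribution is the proof. Its only outside ingredients are the invertibility of Vandermonde matrices, Hall's marriage theorem and a Chernoff bound.

\paragraph{What is simpler.}
The difficulty in Theorem~\ref{thm:sufficiency} is to show that one-inclusion graphs have list orientations of small outdegree (Theorem~\ref{thm:orientation}). The shortest earlier proof that we know of takes four steps.
\begin{enumerate}
\item Prove the spanning lemma by induction on the number of coordinates, using interpolation in the base case, and a peeling order and a triangular family of polynomials in each step \cite{HMMS26}.
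\item Extract a basis of monomials, compare it with a subspace attached to each direction, and double count to bound the density \cite{Pab26}.
\item Turn the density bound into an orientation when the class is finite \cite{HMMS26}.
\item Pass to infinite classes by a compactness argument \cite{CP23,Pab26}.
\end{enumerate}
We use one induction and one application of Hall's theorem. Give every edge $k$ slots and every vertex $d$ slots. An orientation of outdegree at most $d$ is obtained by placing each incident vertex--edge pair in a slot of its own. Now introduce \textit{an unknown for each pair and an equation for each slot}. If the only solution is zero, then no finite set of pairs outnumbers the slots available to it, which is Hall's condition. The equations are chosen so that summing out a coordinate takes solutions to solutions, and this drives the induction. We construct no polynomials, bases or peeling orders, and never define density. Moreover, each pair has only $k+d$ available slots, so the standard form of Hall's theorem for families of finite sets handles finite and infinite classes together.

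The passage from orientations to learning uses known ideas. We arrange them so that one learner and one deviation bound give both parts of Theorem~\ref{thm:sufficiency}.

\paragraph{Roadmap.}
Section~\ref{sec:preliminaries} gives the definitions and the three facts that we quote. Section~\ref{sec:necessity} proves Theorem~\ref{thm:necessity}. Section~\ref{sec:orientations} contains the new argument, which constructs the orientations. Section~\ref{sec:sufficiency} turns them into a compression scheme and proves Theorem~\ref{thm:sufficiency}.

\subsection{Other related work}
\label{sec:related}

\paragraph{Linear algebra and pseudo-cubes}
The closest works are \cite{HMMS26} and \cite{Pab26}. The statement of Theorem~\ref{thm:orientation} is due to \cite{Pab26}. From \cite{HMMS26} we take the idea of treating labels as numbers, using their first $k$ powers, and inducting on coordinates. Our edge equations are dual to their monomials (see Remark~\ref{rem:spanning}). For $k=1$, Li \cite{Li26} studies $\mathbb{F}_2$-valued weights with vanishing marginals, and notes that their supports are pseudo-cubes. His argument then proceeds through a spanning theorem and a density bound. What we add are the vertex equations, which tie the directions together and let the induction deliver Hall's condition directly. The resulting system has the same shape as the stress equations in the bipartite rigidity theory of \cite{KNN16}.

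\paragraph{Orientations and matchings}
Finding orientations by flows or matchings is classical \cite{AT92,HLW94}, as is verifying Hall's condition by linear independence. Hall's theorem, including its infinite form, is applied to multiclass one-inclusion graphs in \cite{ADD24}.

\paragraph{Boosting and compression}
Compression implies generalization \cite{LW86}, and boosting yields compression \cite{Fre95}. These facts were developed for multiclass and agnostic learning in \cite{DMY16}. We boost by doubling weights, as in \cite{Cla95}, and merge lists by a threshold form of the top-$k$ vote of \cite{CP23}. A different proof of the characterization, by recursive boosting, appears in \cite{BDMM23}. Its bound scales as $k^4d^5$, so it does not recover the rates of \cite{CP23}.

\section{Preliminaries and Definitions}
\label{sec:preliminaries}

\paragraph{Notation.}
We write $\N=\{1,2,\dots\}$ and $[m]=\{1,\dots,m\}$, and logarithms are natural. A hypothesis class is a nonempty set $\mcH\subseteq\mcY^\mcX$, where $\mcX$ and $\mcY$ may be infinite. Its restriction to $I\subseteq\mcX$ is $\mcH|_I$. For $w\in\mcY^I$ and $i\in I$, we write $w_i$ for the value of $w$ at $i$, and $w_{-i}$ for its restriction to $I\setminus\{i\}$. As in \cite{CP23}, the events that we consider are taken to be measurable.

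\subsection{List learning and the \texorpdfstring{$k$}{k}-DS dimension}

A \textit{$k$-list hypothesis} $\mu$ assigns to each $x\in\mcX$ a set $\mu(x)$ of at most $k$ labels. It \textit{misses} the example $(x,y)$ if $y\notin\mu(x)$. We write $L_\mcD(\mu)$ for the probability that it misses an example drawn from $\mcD$, and $L_S(\mu)$ for the fraction of a sample $S$ that it misses. A hypothesis $h\in\mcH$ is identified with $x\mapsto\{h(x)\}$. A distribution or a sample is \textit{realizable} if some $h\in\mcH$ has loss zero on it.

\begin{definition}[List PAC learning \cite{CP23}]
A $k$-list learner maps samples to $k$-list hypotheses. The class $\mcH$ is \textit{$k$-list PAC learnable} if some $k$-list learner $\mcA$ has the following property. For all $\epsilon,\delta\in(0,1)$ there is an $m_0$ such that $\Pr_{S\sim\mcD^m}[L_\mcD(\mcA(S))\ge\epsilon]\le\delta$ whenever $m\ge m_0$ and $\mcD$ is realizable.
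\end{definition}

\begin{definition}[$k$-DS dimension \cite{DS14,CP23}]
Let $I\subseteq\mcX$ be finite. Two distinct vectors $v,w\in\mcY^I$ are \textit{$i$-neighbors} if $v_{-i}=w_{-i}$. A \textit{$k$-pseudo-cube} on $I$ is a finite nonempty set $F\subseteq\mcY^I$ such that, for every $i\in I$, each member of $F$ has at least $k$ $i$-neighbors in $F$. The \textit{$k$-DS dimension} of $\mcH$ is the supremum of $|I|$ over those $I$ for which $\mcH|_I$ contains a $k$-pseudo-cube.
\end{definition}

Using sequences of points in place of sets, as \cite{CP23} do, gives the same number, since there are no neighbors in the direction of a repeated point. The dimension cannot increase when we pass to a subclass, restrict the domain, or rename points and labels injectively.

\subsection{One-inclusion graphs and their orientations}

\begin{definition}[One-inclusion graph \cite{HLW94,RBR06}]
Let $I$ be finite and $W\subseteq\mcY^I$. The hypergraph $\mcG(W)$ has vertex set $W$. Its edges are the pairs $e_i(w)=(i,w_{-i})$ with $i\in I$ and $w\in W$. The vertices of the edge $(i,u)$ are all $w\in W$ with $w_{-i}=u$.
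\end{definition}

\begin{definition}[List orientation \cite{CP23}]
A \textit{$k$-list orientation} $\sigma$ of $\mcG(W)$ selects a set $\sigma(e)$ of at most $k$ vertices from each edge $e$. The \textit{outdegree} of $w\in W$ is the number of $i\in I$ with $w\notin\sigma(e_i(w))$.
\end{definition}

\subsection{Three standard facts}

\begin{fact}[Vandermonde]
\label{fact:vandermonde}
Let $z_1,\dots,z_q$ be distinct positive numbers, and let $q\le p$. If real numbers $c_1,\dots,c_q$ satisfy $\sum_j c_jz_j^a=0$ for all integers $0\le a<p$, then they are all zero.
\end{fact}

\begin{fact}[Hall's theorem \cite{Hal48}]
\label{fact:hall}
Let $(A_z)_{z\in Z}$ be a possibly infinite family of finite sets. If $|\bigcup_{z\in P}A_z|\ge|P|$ for every finite $P\subseteq Z$, then there are pairwise distinct representatives $a_z\in A_z$.
\end{fact}

\begin{fact}[Chernoff bound, e.g., {\cite[Theorem 4.5]{MU05}}]
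\label{fact:chernoff}
If $B$ is a binomial random variable with mean $\nu$, then $\Pr[B<\nu-\sqrt{2\nu t}]\le e^{-t}$ for every $t>0$.
\end{fact}

\section{List learnability requires finite \texorpdfstring{$k$}{k}-DS dimension}
\label{sec:necessity}

This direction is the averaging argument of \cite{DS14,CP23}, applied directly to a pseudo-cube.

\begin{proof}[Proof of Theorem~\ref{thm:necessity}]
Suppose that the dimension is infinite, and fix a learner and a sample size $m$. Take a $k$-pseudo-cube $F\subseteq\mcH|_I$ with $|I|\ge2m$. For $w\in F$, the uniform distribution $\mcD_w$ on $\{(x,w_x):x\in I\}$ is realizable.

Draw $w\in F$ and $x_1,\dots,x_m,x\in I$ uniformly and independently. Train on $x_1,\dots,x_m$ labeled by $w$, and test on $x$. With probability at least $1/2$, the point $x$ is not a training point. In that case, condition on all the points, on $w_{-x}$, and on any randomness of the learner. The predicted list is now fixed, while $w_x$ is uniform over at least $k+1$ labels, so it is missed with probability at least $\frac1{k+1}$. Hence, for some $w$, the expected loss of the learner on $\mcD_w$ is at least $\frac1{2(k+1)}$.

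This holds for every $m$. But the PAC guarantee with $\epsilon=\delta=\frac1{5(k+1)}$ would bound the expected loss by $\epsilon+\delta<\frac1{2(k+1)}$ for large $m$.
\end{proof}

\section{List orientations with outdegree at most the \texorpdfstring{$k$}{k}-DS dimension}
\label{sec:orientations}

The goal of this section is the following theorem.

\begin{theorem}
\label{thm:orientation}
Let $I$ be finite, and let $W\subseteq\mcY^I$ be a possibly infinite class of $k$-DS dimension at most $d$. Then $\mcG(W)$ has a $k$-list orientation in which every vertex has outdegree at most $d$.
\end{theorem}

We begin with the linear system, for which we take both coordinates and labels to be positive integers. Given a finitely supported $f:\N^I\to\R$, a coordinate $j\in I$ and an integer $a\ge0$, define the $a^{\text{th}}$ moment of $f$ in direction $j$ by
\[
(M_j^af)(u)=\sum_{w:\,w_{-j}=u}w_j^a\,f(w),\qquad u\in\N^{I\setminus\{j\}}.
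\]
These operators are linear. Moments in different directions commute, because either order sums over the same two coordinates with the same weights.

\begin{lemma}[The system has only the zero solution]
\label{lem:system}
Let $I\subset\N$ be finite, and let $W\subseteq\N^I$ be a finite class of $k$-DS dimension at most $d$. Suppose that the functions $f_i:\N^I\to\R$, $i\in I$, vanish outside $W$ and satisfy
\begin{align}
M_i^af_i&=0\qquad\text{for all } i\in I \text{ and } 0\le a<k, \tag{E}\label{eq:edge}\\
\sum_{i\in I}i^bf_i&=0\qquad\text{for all } 0\le b<d. \tag{V}\label{eq:vertex}
\end{align}
Then every $f_i$ is zero.
\end{lemma}

\begin{proof}
We induct on $|I|$. If $|I|\le d$, evaluate \eqref{eq:vertex} at each $w$ and apply Fact~\ref{fact:vandermonde}. So let $|I|>d$. Fix $j\in I$ and $0\le a<k$, and put $g_i=M_j^af_i$ for $i\in I$. By \eqref{eq:edge}, we have $g_j=0$. The remaining functions $(g_i)_{i\ne j}$ vanish outside $W|_{I\setminus\{j\}}$. They satisfy \eqref{eq:edge} because moments commute, and they satisfy \eqref{eq:vertex} because $M_j^a$ is linear and $g_j=0$. By induction, they are zero too. Therefore
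\[
M_j^af_i=0\qquad\text{for \textit{all} } i,j\in I \text{ and } 0\le a<k.
\]

Suppose that some $f_i$ has nonempty support $F\subseteq W$, and take any $w\in F$ and $j\in I$. We have just shown that
\[
\sum_{v\in F:\,v_{-j}=w_{-j}}v_j^a\,f_i(v)=0\qquad\text{for all } 0\le a<k.
\]
The labels $v_j$ in this sum are distinct, and $f_i(w)\neq0$. By Fact~\ref{fact:vandermonde}, the sum has more than $k$ terms, so $w$ has at least $k$ $j$-neighbors in $F$. Thus $F$ is a $k$-pseudo-cube on $I$, contradicting $|I|>d$.
\end{proof}

Observe that \eqref{eq:edge} consists of $k$ equations for each edge of $\mcG(W)$, and \eqref{eq:vertex} of $d$ equations for each vertex. These are the capacities that an orientation has to respect.

\begin{proof}[Proof of Theorem~\ref{thm:orientation}]
Give each edge $k$ slots and each vertex $d$ slots. For a pair $(w,i)\in W\times I$, call the slots of $e_i(w)$ and the slots of $w$ \textit{available}. It suffices to place all pairs in distinct available slots. Indeed, we may then let $\sigma(e)$ consist of the vertices of the at most $k$ pairs placed at $e$. Whenever $w\notin\sigma(e_i(w))$, the pair $(w,i)$ occupies a slot of $w$, and this happens for at most $d$ values of $i$.

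We check the condition of Fact~\ref{fact:hall}. Let $P$ be a finite nonempty set of pairs $(w,i)$, involving $p$ distinct edges $e_i(w)$ and $q$ distinct vertices $w$. In total, $kp+dq$ slots are available to $P$. Rename the coordinates, and the finitely many labels used by these $q$ vertices, as positive integers. Treat $f_i(w)$ as an unknown for $(w,i)\in P$, and set all other values to zero. Apart from equations that read $0=0$, \eqref{eq:edge} and \eqref{eq:vertex} form a homogeneous system of $kp+dq$ equations in $|P|$ unknowns. By Lemma~\ref{lem:system}, applied to the class formed by the $q$ vertices, its only solution is zero. Hence $|P|\le kp+dq$.
\end{proof}

\begin{remark}
\label{rem:spanning}
To see how Lemma~\ref{lem:system} relates to \cite{HMMS26}, take the inner product of \eqref{eq:vertex} with a monomial in which at most $d$ variables have degree $k$ or more. By \eqref{eq:edge}, at most $d$ of the $f_i$ contribute, so by Fact~\ref{fact:vandermonde} every $f_i$ is orthogonal to the monomial. Their spanning lemma therefore gives another proof of Lemma~\ref{lem:system}. The induction above avoids having to prove that lemma: the support of a solution is itself the forbidden pseudo-cube.
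\end{remark}

\section{Finite \texorpdfstring{$k$}{k}-DS dimension gives a list learner}
\label{sec:sufficiency}

Let $\mcH$ have $k$-DS dimension $d<\infty$. If $d=0$, then $\mu(x)=\{h(x):h\in\mcH\}$ has at most $k$ elements for each $x$, and its loss is at most that of any $h\in\mcH$. Outputting $\mu$ proves Theorem~\ref{thm:sufficiency} in this case, so we assume from now on that $d\ge1$.

For every finite $I\subseteq\mcX$, fix an orientation $\sigma_I$ of $\mcG(\mcH|_I)$ as in Theorem~\ref{thm:orientation}. These orientations define the usual predictor \cite{HLW94,CP23}.

\begin{algo}[One-inclusion list predictor]
\label{alg:oig}
Given a sample $T$, define the $k$-list hypothesis $\mu_T$ as follows. If $T$ is not realizable, all its lists are empty. Otherwise, for $x\in\mcX$:
\begin{enumerate}
\item If $T$ contains an example $(x,y)$, set $\mu_T(x)=\{y\}$.
\item If not, let $I$ consist of $x$ and the points of $T$, and let $u$ be the labeling of $I\setminus\{x\}$ given by $T$. Then $e=(x,u)$ is an edge of $\mcG(\mcH|_I)$. Set $\mu_T(x)=\{w_x:w\in\sigma_I(e)\}$.
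\end{enumerate}
\end{algo}

\begin{lemma}[Leave-one-out bound]
\label{lem:loo}
For every finitely supported realizable distribution $\mcQ$ and every $n\in\N$, we have $\E_{T\sim\mcQ^n}[L_\mcQ(\mu_T)]\le\frac d{n+1}$.
\end{lemma}

\begin{proof}
Draw $n+1$ examples from $\mcQ$. Let $I$ be their set of points, and let $w\in\mcH|_I$ be their labeling. Hold out each example in turn and train on the other $n$. A held-out example at $x$ is missed only if $x$ occurs just once and $w\notin\sigma_I(e_x(w))$. So at most $d$ of the $n+1$ trials end in a miss. Each trial ends in a miss with probability $\E_{T\sim\mcQ^n}[L_\mcQ(\mu_T)]$, and the bound follows by taking expectations.
\end{proof}

\subsection{Compression by doubling weights}

For a sample size $m$, set
\[
n=2(k+1)d,\qquad s=\lceil6\log(2m)\rceil,\qquad l=(k+1)s,\qquad r=nl=O(k^2d\log(2m)).
\]
Given samples $T_1,\dots,T_l$ of size $n$, define their \textit{vote} to be
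\[
x\;\mapsto\;\{y\in\mcY:\ y\text{ is absent from fewer than $s$ of the lists }\mu_{T_1}(x),\dots,\mu_{T_l}(x)\}.
\]
The vote is a $k$-list hypothesis. Indeed, each of the $l$ lists omits at least one of any $k+1$ given labels, so one of those labels is omitted at least $l/(k+1)=s$ times.

A \textit{candidate} for a sample $S$ of size $m$ is a vote in which every $T_j$ consists of examples from $S$, with repetitions allowed. Thus each candidate is specified by a sequence of indices in $[m]^r$.

\begin{lemma}[Compression]
\label{lem:compression}
For every sample $S\in(\mcX\times\mcY)^m$ and every $h\in\mcH$, some candidate $\mu$ for $S$ satisfies $L_S(\mu)\le L_S(h)$.
\end{lemma}

\begin{proof}
Let $C$ be the set of examples in $S$ that $h$ labels correctly. We may assume that $C$ is nonempty, and we find a candidate that misses nothing in $C$. Start with weight $1$ on each member of $C$. In round $j=1,\dots,l$, the normalized weights form a realizable distribution. By Lemma~\ref{lem:loo}, there is a $T_j\in C^n$ such that $\mu_{T_j}$ misses at most a $\frac1{2(k+1)}$ fraction of the weight. Double the weight of every example that it misses.

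After $l$ rounds, the total weight is at most
\[
m\left(1+\frac1{2(k+1)}\right)^l\le me^{s/2}<e^{s/6}e^{s/2}<2^s,
\]
as $\log2>2/3$. So every member of $C$ had its weight doubled fewer than $s$ times, which means that the vote of $T_1,\dots,T_l$ does not miss it.
\end{proof}

\subsection{Compression gives both error bounds}

\begin{algo}[The learner $\mcA$]
\label{alg:learner}
Given a sample $S$, output a candidate for $S$ that minimizes $L_S$. Break ties by the lexicographic order on $[m]^r$.
\end{algo}

\begin{proof}[Proof of Theorem~\ref{thm:sufficiency}]
Put $t=r\log m+\log(2/\delta)$ and
\[
\Delta=\frac{r+t}{m}=O\left(\frac{k^2d\log^2(2m)+\log(1/\delta)}{m}\right).
\]
Fix a sequence in $[m]^r$ and condition on the examples at these indices. This fixes the corresponding candidate $\mu$. The number of other examples that $\mu$ misses is binomial, with mean between $mL_\mcD(\mu)-r$ and $mL_\mcD(\mu)$. By Fact~\ref{fact:chernoff}, except with probability $e^{-t}$,
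\begin{equation}
\label{eq:deviation}
L_\mcD(\mu)\le L_S(\mu)+\frac rm+\sqrt{\frac{2tL_\mcD(\mu)}m}.
\end{equation}
Since $m^re^{-t}=\delta/2$, with probability at least $1-\delta/2$ this holds for all candidates, and in particular for $\mu=\mcA(S)$. By Lemma~\ref{lem:compression}, this $\mu$ also satisfies $L_S(\mu)\le L_S(h)$ for every $h\in\mcH$.

\medskip\noindent\textbf{Realizable case.}
Here $L_S(\mu)=0$ almost surely. The square root in \eqref{eq:deviation} is at most $L_\mcD(\mu)/2+t/m$, and rearranging gives $L_\mcD(\mu)\le2\Delta$.

\medskip\noindent\textbf{Agnostic case.}
Before drawing $S$, fix $h^*\in\mcH$ with $L_\mcD(h^*)\le\inf_{h\in\mcH}L_\mcD(h)+t/m$. Apply Fact~\ref{fact:chernoff} to the number of examples that $h^*$ labels correctly. Except with probability $e^{-t}\le\delta/2$, we get $L_S(h^*)\le L_\mcD(h^*)+\sqrt{2t/m}$. Together with \eqref{eq:deviation}, this shows that with probability at least $1-\delta$,
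\[
L_\mcD(\mu)-\inf_{h\in\mcH}L_\mcD(h)\le\min\left\{1,\ \Delta+2\sqrt{2\Delta}\right\}\le4\sqrt\Delta.\qedhere
\]
\end{proof}

\end{document}
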